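\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\textsf{SYNTHESIS}}

\title{One Window Suffices: A Short Convergence Proof for the\\
Semi-Asynchronous Path-Integrated Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{} method of Liu, Zhang and Liu lets workers update recursive gradient
estimators asynchronously between periodic full gradients. Their main theorem
gives an $O(\sqrt N\epsilon^{-2}(\Delta+1)+N)$ oracle complexity for reaching an
$\epsilon$-stationary point of a non-convex sum of $N$ losses when delays are at
most $\Delta$. Its proof follows each estimator through nested delays and takes
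several pages. We give a self-contained proof in three short steps, in which
sampling noise and staleness are both bounded by one quantity: the distance
traveled in the last $2\Delta+1$ iterations. The proof covers the whole original
step-size range, improves the constant, and extends to shared memory. Like the
original proof, it uses unbiased mini-batches. We show by an example that the
theorem is false without this implicit hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variance reduction and parallel computation are two standard ways of speeding up
stochastic gradient descent (SGD). Liu, Zhang and Liu~\cite{lzl} combined them in
\alg{}. A full gradient is computed once every $q$ iterations. In between, each
worker maintains its own recursive gradient estimator, and the server applies
these estimators as they arrive. The main theorem of~\cite{lzl} (Theorem~1 there)
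says that delays of at most $\Delta$ cost at most a factor of order $\Delta+1$
over the synchronous complexity bound.

The difficulty is that every estimator is built from an earlier one, which was
itself delayed. The proof in~\cite{lzl} telescopes the variance along this chain
of nested delays. It then bounds the update directions through double sums, epoch
by epoch, and finally estimates the error a second time at the random output
index.

Our \emph{key idea} is that one need not know which chain produced an estimator.
Its error is a sum of \emph{some} of the noise terms of the current epoch. These
terms are orthogonal, so we may pay for \emph{all} of them, including those of the
other workers. After that, the delays matter only through the fact that each
iteration evaluates gradients at recent iterates. These bounds are crude, but the
step-size of~\cite{lzl} leaves enough room for them. We obtain the following.

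\begin{itemize}
\item We reprove the distributed-memory theorem without the nested-delay sums, the
epoch-by-epoch descent or the second error estimate. The resulting bound,
$2(f(x_0)-f^*)/(\eta K)$, is the usual bound for exact gradient descent with
step-size $\eta$.
\item The same error estimate gives the shared-memory complexity
$O(\sqrt N\epsilon^{-2}(\Delta+1)d+N)$ in dimension $d$.
\item Separately from these proofs, we examine two conventions that the original
analysis leaves implicit. Unbiased sampling cannot be dropped. Independence of the
delays from the samples can be dropped under a mild condition.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes
the model. Sections~\ref{sec:dm} and~\ref{sec:sm} treat distributed and shared
memory, and Section~\ref{sec:conclusion} concludes. The proof of the main theorem
is entirely in Section~\ref{sec:dmconv} and does not use the appendices.

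\section{Related Work and Preliminaries}\label{sec:related}

A random point $x$ is \emph{$\epsilon$-stationary} if
$\E\|\nabla f(x)\|^2\le\epsilon^2$. The stochastic first-order oracle (SFO)
complexity is the number of single-sample gradients evaluated to find such a point.

\smallskip\noindent
\textbf{$\bullet$ Variance-Reduced Methods:}
The recursive estimator comes from SARAH~\cite{sarah}. SPIDER~\cite{spider} and
SpiderBoost~\cite{spiderboost} use it to reach SFO complexity
$O(\sqrt N\epsilon^{-2}+N)$. We borrow two ideas from this literature, and prove
both where we use them. One is the orthogonality of the estimator's noise
increments \cite[Lemma~2]{sarahnc}. The other is the descent inequality that
retains both the squared gradient and the squared update direction
\cite[Lemma~1]{sarahnc}, which also drives the short analysis of
PAGE~\cite{page,pagenote}.

\smallskip\noindent
\textbf{$\bullet$ Asynchronous Optimization:}
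Bounding staleness by Cauchy--Schwarz over recent steps is standard; see, e.g.,
\cite{lian} and \cite{lzl} itself. Freya PAGE~\cite{freya} takes a different
route, collecting mini-batches asynchronously while keeping the synchronous PAGE
iteration. Heterogeneous local data are known to bias asynchronous
SGD~\cite{mishchenko,mahran}, and our counterexample exploits the same effect.

Apart from~\cite{lzl}, the closest work is by Jiang, Yu and Li
\cite[Theorem~2 and Lemma~4]{jiang}. They bound the cumulative error of a delayed
estimator by the cumulative squared step length and insert this in the descent
inequality. Our proof has the same outline. Their algorithm is different: the
server keeps a single running sum of corrections between consecutive iterates.
Its error is exactly the noise generated so far in the epoch minus the missing
corrections, and they bound these two parts by separate counting arguments,
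allowing sample-dependent delays. That identity does not hold for the per-worker
estimators of \alg{}. What we add is the observation that these estimators can be
dominated by the noise of the whole epoch, after which one counting argument
handles noise and staleness together. We know of no earlier proof of the \alg{}
theorem other than the original.

\section{System Model, Problem Formulation and Assumptions}\label{sec:model}

A server and $P$ workers, starting from a fixed point $x_0$, seek to solve
\[
\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
where $f_i$ is the loss on the $i$-th sample. We write $\tau(k)$ for the delay of
the update applied in iteration $k$. The \emph{schedule} is the possibly random
sequence of these delays and of the workers that deliver the updates.

\begin{assum}[Lower Bound]\label{a:low}
$f^*=\inf_x f(x)>-\infty$.
\end{assum}

\begin{assum}[Smoothness]\label{a:smooth}
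Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Bounded Delay]\label{a:delay}
There is an integer $\Delta\ge0$ with $0\le\tau(k)\le\Delta$ for all $k$.
\end{assum}

\begin{assum}[Unbiased Sampling]\label{a:sample}
Given the schedule, the mini-batches are independent. Each is a uniform sample,
with or without replacement, from a pool of losses whose average gradient is
$\nabla f$ (for instance, the whole dataset).
\end{assum}

Assumptions~\ref{a:low}--\ref{a:delay} are among those listed in~\cite{lzl}. We do
not need the Lipschitz-loss and bounded-gradient assumptions also listed there.
Assumption~\ref{a:sample} is not on that list, but it is the model of the original
proof. That proof treats the delays as fixed indices, and its variance
decomposition \cite[Appendix~A.1]{lzl} takes each mini-batch gradient difference
to be unbiased for the difference of full gradients. Section~\ref{sec:sampling}
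returns to both points.

\section{\alg{}: Distributed Memory}\label{sec:dm}

We recall the algorithm, prove its convergence, and then discuss the sampling
assumption.

\subsection{Algorithm Description}

The iterations are divided into \emph{epochs} of length $q$. In every iteration
the server sets
\[
x_{k+1}=x_k-\eta v_k,
\]
where $v_k$ estimates the gradient at the possibly stale point
$y_k=x_{k-\tau(k)}$.

\smallskip\noindent
\textbf{1) The Outer Loop (Synchronous Mode):}
If $q$ divides $k$, a new epoch begins. Unfinished jobs are canceled,
$\tau(k)=0$, and $v_k=\nabla f(x_k)$. Every worker receives the pair $(y_k,v_k)$.

\smallskip\noindent
\textbf{2) The Inner Loop (Asynchronous Mode):}
In each job, a worker reads the current iterate, draws a mini-batch of size $b$,
and updates its previous pair. As in \cite[Eq.~(1)]{lzl}, the direction delivered
in iteration $k$ is
\begin{equation}\label{eq:v}
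v_k=v_{k'}+\frac1b\sum_{i\in S_k}\bigl(\nabla f_i(y_k)-\nabla f_i(y_{k'})\bigr),
\qquad k'=k-1-\tau(k),
\end{equation}
where $S_k$ is the mini-batch and $k'$ is an earlier iteration of the same epoch.

\subsection{Convergence Performance Analysis}\label{sec:dmconv}

\begin{theorem}[Distributed Memory; cf.\ Theorem~1 of \cite{lzl}]\label{thm:dm}
Let Assumptions~\ref{a:low}--\ref{a:sample} hold, $q\le b$, and
$0<\eta\le\frac1{4L(\Delta+1)}$. Let the output index $\zeta$ be uniform on
$\{1,\dots,K\}$ and independent of the run. Then
\begin{equation}\label{eq:main}
\E\|\nabla f(x_\zeta)\|^2\le\frac{2(f(x_0)-f^*)}{\eta K}.
\end{equation}
Thus $x_\zeta$ is $\epsilon$-stationary once
$K\ge2(f(x_0)-f^*)/(\eta\epsilon^2)$. For $q=b=\sqrt N$, $P\le\sqrt N$ and
$\eta=\frac1{4L(\Delta+1)}$, the SFO complexity is
$O(\sqrt N\epsilon^{-2}(\Delta+1)+N)$.
\end{theorem}

\begin{remark}
i) At the largest step-size, the right side of \eqref{eq:main} is
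$8L(\Delta+1)(f(x_0)-f^*)/K$. The bound in~\cite{lzl} has
$16\frac{9\Delta^2+17\Delta+9}{7\Delta^2+13\Delta+5}>20$ in place of $8$.
ii) As in~\cite{lzl}, the $O(\cdot)$ hides the factor $L(f(x_0)-f^*)$. Rounding
$\sqrt N$ up to an integer changes only the constant in the SFO count.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dm}]
By conditioning, we may fix the schedule. Since $x_K$ can be output, we append,
for the analysis only, a synchronous iteration $k=K$ as an epoch of its own. Sums
over $k$ run from $0$ to $K$.

\smallskip
\emph{Step 1) One window for all delays:}
Put $w=2\Delta+1$ and $x_j=x_0$ for $j<0$, and let
\[
\ell_k=\sum_{j=k-w}^{k-1}\|x_{j+1}-x_j\|.
\]
By Assumption~\ref{a:delay}, the points $x_k$, $y_k$ and (for asynchronous $k$)
$y_{k'}$ are among $x_{k-w},\dots,x_k$. Hence they are within distance $\ell_k$ of
one another. Each step occurs in at most $w$ windows, so Cauchy--Schwarz gives
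\begin{equation}\label{eq:window}
\sum_k\ell_k^2\le w^2\sum_k\|x_{k+1}-x_k\|^2.
\end{equation}

\emph{Step 2) Paying for all the noise of an epoch:}
Let $e_k=v_k-\nabla f(y_k)$. Put $n_k=e_k-e_{k'}$ for asynchronous $k$, and
$n_k=e_k=0$ for synchronous $k$. For asynchronous $k$, condition on the iterations
before $k$. By \eqref{eq:v} and Assumption~\ref{a:sample}, $n_k$ is then the
centered mean of $b$ sampled vectors, each of norm at most
$L\|y_k-y_{k'}\|\le L\ell_k$. So it has conditional mean zero and conditional
second moment at most $L^2\ell_k^2/b$. (Sampling without replacement only lowers
the variance.) In particular, $\E\langle n_j,n_k\rangle=0$ for $j<k$.

Each $e_k$ is a sum of terms $n_j$ with distinct indices in its own epoch. By
orthogonality, $\E\|e_k\|^2$ is at most the sum of $\E\|n_j\|^2$ over that whole
epoch. An epoch has at most $q\le b$ iterations, so
\begin{equation}\label{eq:noise}
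\sum_k\E\|e_k\|^2\le q\sum_k\E\|n_k\|^2\le L^2\sum_k\E\,\ell_k^2.
\end{equation}
Since $\|v_k-\nabla f(x_k)\|^2\le2\|e_k\|^2+2L^2\ell_k^2$, the bounds
\eqref{eq:window} and \eqref{eq:noise} yield
\begin{equation}\label{eq:error}
\sum_k\E\|v_k-\nabla f(x_k)\|^2\le4L^2w^2\sum_k\E\|x_{k+1}-x_k\|^2.
\end{equation}

\emph{Step 3) Descent:}
Smoothness gives
$f(x_{k+1})\le f(x_k)-\eta\langle\nabla f(x_k),v_k\rangle
+\frac{L\eta^2}{2}\|v_k\|^2$.
By the identity $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|v-g\|^2$, this reads
\begin{equation}\label{eq:descent}
\|\nabla f(x_k)\|^2\le\frac2\eta\bigl(f(x_k)-f(x_{k+1})\bigr)
+\|v_k-\nabla f(x_k)\|^2-(1-L\eta)\|v_k\|^2.
\end{equation}
Sum over $k$, take expectations, and apply \eqref{eq:error} with
$x_{k+1}-x_k=-\eta v_k$:
\[
\sum_k\E\|\nabla f(x_k)\|^2\le\frac2\eta\bigl(f(x_0)-f^*\bigr)
-\bigl[1-L\eta-(2L\eta w)^2\bigr]\sum_k\E\|v_k\|^2.
\]
The step-size condition says $2L\eta w\le1-2L\eta$. Therefore
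$(2L\eta w)^2\le2L\eta w\le1-L\eta$, and the bracket is nonnegative. Dropping the
term $k=0$ on the left and dividing by $K$ proves \eqref{eq:main}.

For the SFO count, an epoch uses $N$ calls for the full gradient and at most $2b$
calls for each of at most $q+P$ jobs, canceled jobs included. With the stated
parameters this is at most $5N$. The total is at most
$5N\lceil K/q\rceil\le5\sqrt N K+5N$, and a value
$K\le1+8L(\Delta+1)(f(x_0)-f^*)\epsilon^{-2}$ suffices.
\end{proof}

\subsection{The Role of the Sampling Assumption}\label{sec:sampling}

In the worker pseudocode of~\cite{lzl}, each worker samples from its own part of
the dataset. Such mini-batches need not be unbiased for $\nabla f$. If the theorem
is read as allowing arbitrary local datasets, it cannot be proved, because the
method can cycle.

\begin{proposition}[Biased Local Sampling]\label{prop:bias}
There is an instance with $d=1$, $P=2$ and bounded Lipschitz losses, satisfying
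Assumptions~\ref{a:low}--\ref{a:delay}, with the following property. If each
worker samples from its own half of the data, $q=b=\sqrt N$ and
$\eta=\frac1{4L(\Delta+1)}$, then
$\inf_{K\ge1}\E\|\nabla f(x_\zeta)\|^2>0$.
\end{proposition}

Independence between the schedule and the samples is less essential.

\begin{proposition}[Sample-Dependent Delays]\label{prop:adaptive}
Suppose that $P\le(2\Delta+1)^2$, and that each job, when it starts, draws a
uniform mini-batch from a pool as in Assumption~\ref{a:sample}, independently of
the past. Then Theorem~\ref{thm:dm} holds even if the order of delivery depends on
all mini-batches drawn so far, subject to Assumption~\ref{a:delay}.
\end{proposition}

\begin{remark}
The condition on $P$ is automatic if there is an epoch in which every worker
delivers. A worker's first delivery must fall in the first $\Delta+1$ asynchronous
iterations of that epoch, so $P\le\Delta+1$. The two propositions are proved in
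Appendices~\ref{app:bias} and~\ref{app:adaptive}.
\end{remark}

\section{\alg{}: Shared Memory}\label{sec:sm}

\subsection{Algorithm Description}

The shared-memory model of~\cite{lzl} forms $v_k$ by the same rules, but changes
only one coordinate per iteration:
\[
x_{k+1}=x_k-\eta\,[v_k]_{m_k}u_{m_k}.
\]
Here $u_1,\dots,u_d$ is the standard basis. The indices $m_k$ are uniform on
$\{1,\dots,d\}$ and independent of each other, the schedule and the mini-batches.

\subsection{Convergence Performance Analysis}

\begin{theorem}[Shared Memory; cf.\ Theorem~3 of \cite{lzl}]\label{thm:sm}
Let Assumptions~\ref{a:low}--\ref{a:sample} hold, $q\le b$, and
$0<\eta\le\frac1{2L(\Delta+1)}$. With $\zeta$ as in Theorem~\ref{thm:dm},
\[
\E\|\nabla f(x_\zeta)\|^2\le\frac{2d\,(f(x_0)-f^*)}{\eta K}.
\]
For $q=b=\sqrt N$ and $\eta=\frac1{2L(\Delta+1)}$, the SFO complexity is
$O(\sqrt N\epsilon^{-2}(\Delta+1)d+N)$.
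\end{theorem}

\begin{remark}
As in~\cite{lzl}, this count covers the full gradients and the delivered jobs. If
$P\le\sqrt N$, it covers the canceled jobs too.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
Fix the schedule and append iteration $K$ as before. Steps~1 and~2 did not use the
form of the parameter update, so \eqref{eq:error} still holds. Averaged over
$m_k$, the step $x_{k+1}-x_k$ has mean $-\eta v_k/d$ and second moment
$\eta^2\|v_k\|^2/d$. Hence \eqref{eq:descent} holds in expectation with $2d/\eta$
in place of $2/\eta$, and summing gives
\begin{equation}\label{eq:shared}
\sum_k\E\|\nabla f(x_k)\|^2\le\frac{2d}\eta\bigl(f(x_0)-f^*\bigr)
-\Bigl[1-L\eta-\frac{4L^2w^2\eta^2}{d}\Bigr]\sum_k\E\|v_k\|^2.
\end{equation}
The step-size condition now says $L\eta w\le1-L\eta$, so the bracket is
nonnegative for $d\ge4$. As in Step~3, it is also nonnegative for every $d$ if
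$\eta\le\frac1{4L(\Delta+1)}$, which already suffices for the stated order of
complexity. Appendix~\ref{app:small} covers the remaining step-sizes for $d\le3$.
Dividing by $K$ gives the bound, and the SFO count is again $O(\sqrt N K+N)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for \alg{} follows from a window bound, the orthogonality
of the sampling noise, and the descent inequality. Once every estimator is charged
with the noise of its whole epoch, there is no need to follow the nested delays,
and the original step-size range is preserved. Our results concern convergence
only; the generalization bounds of~\cite{lzl} are not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

Take $q=b=130$, $N=130^2$, $L=2$, $\Delta=3$, $\eta=1/32$ and $x_0=-1$. Let
$t\in[0,1]$ and, for now, $h(x)=x^2/2$. All losses of worker~1 equal $-th$ and all
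losses of worker~2 equal $2th$, so $f=th/2$. In every epoch the workers deliver in
the order $1,1,1,2,1,1,1,2,\dots$. All delays are then at most $3$, and the run is
deterministic.

Write $z_k=x_k+1$ and $\theta=\eta t$, so that $z_0=0$ and $z_1=\theta/2$. Each
worker's recursion \eqref{eq:v} telescopes. For $1\le k\le129$ this gives
\[
z_{k+1}=z_k+\frac\theta2+
\begin{cases}
\theta z_{k-\tau(k)}&\text{if worker 1 delivers},\\
-2\theta z_{k-\tau(k)}&\text{if worker 2 delivers}.
\end{cases}
\]
Let $k\in\{1,5,\dots,125\}$ and suppose that $z_0,\dots,z_k\ge0$. The next three
updates come from worker~1, so $z_k\le z_{k+1}\le z_{k+2}\le z_{k+3}$. Iterations
$k+1$, $k+2$ and $k+3$ use the points $x_{k+1}$, $x_{k+2}$ and $x_k$,
respectively. Hence
\[
z_{k+4}\ge z_k+2\theta+\theta(z_{k+1}+z_{k+2}-2z_k)\ge z_k+2\theta.
\]
By induction, $z_0,\dots,z_{129}\ge0$ and $z_{129}\ge\theta/2+64\theta$. Worker~1
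delivers in iteration $129$, so $z_{130}\ge65\theta$.

Now $z_{130}$ is a polynomial in $t$ that vanishes at $t=0$ and is at least
$65/32>2$ at $t=1$. Choose $t\in(0,1)$ with $z_{130}=2$, that is, $x_{130}=-x_0$.
The iterates of an epoch are linear in its starting point, so $x_{k+130}=-x_k$ for
all $k$. Consequently, for every $K\ge1$,
\[
\E|f'(x_\zeta)|^2\ge|f'(x_1)|^2/130>0.
\]

Finally, choose $R\ge\max_k|x_k|$. Replace $h$ by the even function with $h(0)=0$
whose derivative is $x$ on $[0,R]$, $2R-x$ on $[R,2R]$, and $0$ on $[2R,\infty)$.
The run is unchanged, and the losses are now bounded, Lipschitz and $2$-smooth.
\qed

\smallskip
Averaging over i.i.d.\ data does not remove the obstruction. If each loss is $-th$
or $2th$ with equal probability, the dataset above occurs with probability
$2^{-N}$. The expected squared gradient therefore still has a positive lower bound
independent of $K$.

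\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

We append iteration $K$ as before, but do not condition on the schedule. Step~1
and \eqref{eq:descent} hold for every run. To recover \eqref{eq:error}, and with
it the theorem, it is enough to show that
\begin{equation}\label{eq:adaptive}
\sum_k\E\|e_k\|^2\le L^2w^2\sum_k\E\|x_{k+1}-x_k\|^2.
\end{equation}
We add up the errors of all workers, a device familiar from analyses of
distributed methods such as~\cite{ef21}. Once its mini-batch is drawn, a job has a
definite read point $y$ and result $v$. For asynchronous $k$, let $\Phi_k$ be the
sum of $\|v-\nabla f(y)\|^2$ over the $P$ jobs in progress just before iteration
$k$. Whichever job is delivered, $\|e_k\|^2\le\Phi_k$.

A synchronous iteration $s$ starts $P$ jobs that inherit no error. An asynchronous
iteration $j$ replaces one job by a job that reads $x_{j+1}$ and whose error is
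$e_j$ plus fresh centered noise. So, for asynchronous $k$ in the epoch starting at
$s$, the variance bound of Step~2 gives
\[
\E\|e_k\|^2\le\E\Phi_k\le\frac{L^2}{b}\,
\E\Bigl[P\|x_{s+1}-x_s\|^2+\sum_{s<j<k}\|x_{j+1}-y_j\|^2\Bigr].
\]
The path from $y_j$ to $x_{j+1}$ consists of at most $\Delta+1$ asynchronous steps
of this epoch, and each step lies on at most $\Delta+1$ such paths. By
Cauchy--Schwarz, the bracket is at most $\max\{P,(\Delta+1)^2\}\le w^2$ times the
sum of the squared step lengths of the epoch. Summing over the at most $q\le b$
values of $k$, and then over the epochs, proves \eqref{eq:adaptive}. \qed

\section{The Remaining Step-Sizes in Theorem~\ref{thm:sm} for $d\le3$}
\label{app:small}

Only the constant in \eqref{eq:error} has to be improved. For this case alone we
keep track, as in~\cite{lzl}, of which noise terms occur in
$e_k=n_k+n_{k'}+\cdots$. For the asynchronous indices $j$ in this sum, the paths
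from $y_{j'}=x_{j'-\tau(j')}$ to $y_j=x_{j'+1}$ share no step, lie in the epoch of
$k$, and have at most $\Delta+1$ steps each. Orthogonality, the bound
$\E\|n_j\|^2\le\frac{L^2}{b}\E\|y_j-y_{j'}\|^2$ from Step~2, and Cauchy--Schwarz
give
\[
\E\|e_k\|^2\le\frac{L^2(\Delta+1)}{b}
\sum_{i\text{ in the epoch of }k}\E\|x_{i+1}-x_i\|^2.
\]
Step~1 with windows of length $\Delta$ gives
$\sum_k\|x_k-y_k\|^2\le\Delta^2\sum_k\|x_{k+1}-x_k\|^2$. Thus \eqref{eq:error}
holds with $2L^2(\Delta+1+\Delta^2)\le2L^2(\Delta+1)^2$ in place of $4L^2w^2$. For
$\eta\le\frac1{2L(\Delta+1)}$, the bracket in \eqref{eq:shared} then becomes at
least $1-\frac12-\frac1{2d}\ge0$. \qed

\end{document}
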